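# Decidable Synthesis of Finite-State Tree-Manipulating Programs Running in Time Linear in the Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an operation on a tree can be performed in time proportional to the height has traditionally been settled one data structure at a time. This paper shows that the question is decidable for finite-state programs. A specification consists of a precondition and a postcondition in monadic second-order logic, over finite alphabets of node labels and edits. A program has finite control, walks along the tree, and keeps a finite-valued scratch symbol in each node it visits. No bound on its size, its scratch alphabet, or its number of passes is given. We decide whether some program meets the specification in time $O(h)$ on inputs of height $h$, and we construct one when it exists. Inputs may be restricted to balanced trees, and the program may be required to make only $O(1)$ costly edits, such as rotations. The constructed program visits each node a bounded number of times, as the knitted-tree method of verification requires. When no solution exists, no such program runs in time $o(h\log h)$, and those with boundedly many visits per node need time $\Omega(h^2)$.

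## 1 Introduction

A balanced tree is useful because its operations take time proportional to its height. Finding such operations for a given invariant can be difficult. For one-sided height-balanced trees, an $O(\log^2 n)$ insertion procedure [13] preceded the logarithmic one [21] by three years. Whether an update can be done with a constant number of rotations has also been studied separately for each invariant [10, 22]. Synthesis tools can search for programs that respect a resource bound [15, 16], but they do not decide whether one exists.

Faella and Parlato [8, 9] verify tree-manipulating programs by recording an execution on the input tree. The resulting *knitted-tree* stores a log of frames at each node, and their method needs these logs to have bounded length. They observe that common procedures meet this requirement, and they propose synthesis from automata-based specifications as a future application. This raises two questions. Does the bound on the logs exclude any fast procedure? Can a fast procedure be found from its specification alone?

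This paper answers both questions for **finite-state programs** that walk along the tree and write scratch symbols on it. Specifications are written in monadic second-order logic (MSO). We prove that three conditions on a specification are equivalent:

1. some such program meets it in time $O(h)$, with logs of bounded length;
2. some such program meets it in time $o(h\log h)$;
3. some deterministic algorithm, with unlimited memory and computing power, meets it while reading only nodes within a bounded distance of boundedly many branches.

We also prove that these conditions are **decidable**, and that a program as in (1) can be computed. The result holds for arbitrary trees and for balanced trees. It therefore concerns logarithmic time on 2-3 trees, red-black trees, and AVL trees. It remains true if the number of costly edits must be bounded by an unspecified constant.

The difficulty is that no resource is bounded in advance. A program may follow several branches, interleave them, look ahead by any fixed distance, and return to subtrees it skipped. Nor is it enough that every input has a small certificate of correctness, since the program must also find one (Example 3.5).

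Our solution assigns one of finitely many **values** to each partially explored tree, and computes the values that a fast program can guarantee to reach. This set is the greatest fixed point of an operator that accounts for one more descent from the root to a leaf. Evaluating the operator is a boundedness problem, which we solve using regular cost functions [5]. Each iteration yields a program. The fixed point yields an adversary against every algorithm described in (3).

Two restrictions delimit the result. First, the specification fixes finite alphabets, so keys are seen through finitely many tests and the final change to the heap has bounded width. Second, programs have no integer counters, and they pay for every edge they traverse. Counters can make a difference (Example 3.6).

*Organization of the paper.* §2 fixes notation. §3 defines the synthesis problem and states the main theorem. §4 shows that fast programs have bounded logs and stay near a few branches. §5 introduces values and the fixed point. §6 solves the problem for arbitrary trees, and §7 handles balanced trees. §8 assembles the decision procedure. §9 discusses related work, and §10 concludes.

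## 2 Preliminaries

This section introduces trees and their prefixes in §2.1, and the logics we use in §2.2.

### 2.1 Trees and Prefixes

**Trees.** Let $\Sigma$ be a finite ranked alphabet with a nullary letter and with arities at most $\Delta$, where $\Delta\ge2$. All trees are finite, and nodes are identified with their addresses. The root has depth $0$ and leaves have height $0$. A node counts among its own ancestors and descendants. A *branch* is the set of nodes on a path from the root to a leaf. An *antichain* is a set of nodes none of which is an ancestor of another.

A tree is *balanced* if all its leaves have the same depth. A red-black tree becomes balanced when each black node is merged with its red children. An AVL tree becomes balanced when a unary node is placed on each edge along which the height drops by two.

**Prefixes.** A *prefix* of a tree is a set of nodes closed under ancestors, together with their letters. Its *holes* are the children of its nodes that do not belong to it. The only hole of the empty prefix is the root. A tree or prefix *extends* $P$ if it contains $P$ as a prefix. For a branch $\pi$, we write $\pi^c$ for the prefix of all nodes at most $c$ levels below a node of $\pi$.

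*Definition 2.1.* Let $F$ be a prefix and $c\ge1$. The **$c$-core** of $F$ is the set of nodes that have a descendant in $F$ exactly $c$ levels below them. $F$ is **$(k,c)$-narrow** if its $c$-core has no antichain of size $k+1$. A family of prefixes is *narrow* if all its members are $(k,c)$-narrow for the same $k$ and $c$. □

Narrowness depends only on the set of nodes, and it is inherited by smaller prefixes. If $k\ge1$ branches $\pi_1,\dots,\pi_k$ contain the $c$-core of $F$, then $F\subseteq\pi_1^c\cup\dots\cup\pi_k^c$. Conversely, a prefix contained in such a union is $(k,c+1)$-narrow. Thus a family is narrow exactly when its members lie within a bounded distance of boundedly many branches. In a tree of height $h$, such a prefix has $O(h)$ nodes.

### 2.2 Logics on Trees

MSO sentences and deterministic bottom-up tree automata define the same sets of trees, effectively [23]. In particular, validity of MSO over trees is decidable.

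*Cost MSO* [4] extends MSO with atoms $|S|\le N$, where $S$ is a set variable and $N$ is a single numerical parameter. These atoms may occur only under an even number of negations.

**Theorem 2.2** (Colcombet and Löding [5]). *Given a cost MSO sentence $\varphi(N)$, it is decidable whether there is an $N\in\mathbb N$ such that every finite $\Sigma$-tree satisfies $\varphi(N)$.*

When such an $N$ exists, it can be found by trying $0,1,2,\dots$, because each instance of $\varphi$ is an MSO sentence.

## 3 Tree-Manipulating Programs and the Synthesis Problem

This section defines specifications and programs, and states the main theorem.

*Definition 3.1.* A **contract** is a tuple $\mathcal C=(\Sigma,\Gamma,\Gamma_{\rm c},\mathit{Pre},\mathit{Post})$ where:

- $\Gamma$ is a finite set of *edit labels* containing a blank $\bot$;
- $\Gamma_{\rm c}\subseteq\Gamma\setminus\{\bot\}$ is a possibly empty set of *costly* labels;
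- $\mathit{Pre}$ is a set of $\Sigma$-trees and $\mathit{Post}$ is a set of $(\Sigma\times\Gamma)$-trees, both given in MSO.

An *edit* of a tree $t$ is a map $\omega$ from its nodes to $\Gamma$. It is *valid* if $(t,\omega)\in\mathit{Post}$. It is *$r$-valid* if, in addition, it has at most $r$ costly labels. □

An edit of a prefix is extended to the whole tree by blanks. Throughout, the set $\mathcal I$ of *inputs* is either $\mathit{Pre}$ or the set of balanced trees in $\mathit{Pre}$.

**Describing heap updates.** Fix $m$ and $w$. Consider updates that allocate at most $m$ cells at each input node, free cells, change finite tags, and redirect pointers. Draw each redirected pointer as the tree path from its source to its target, and allow at most $w$ such paths through each edge. By numbering these paths, we can describe the update with one label per node from a finite set $\Gamma$.

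The new heap is MSO-definable in the labelled tree, so any MSO relation between the old and new heaps gives a contract. One post-order traversal of the edited prefix, carrying at most $w$ addresses across each edge, applies the edit.

Some restriction on edits is unavoidable. With arbitrary updates, asking whether a one-node input has a valid result is the finite satisfiability problem for first-order logic, which is undecidable.

*Example 3.2.* For insertion in a 2-3 tree with keys at the leaves, let the letter of a node record which child the search for the new key enters. We ignore routing keys for brevity. Give each new cell the level of its host node, or one level more when the host is the root. The postcondition requires that:

- the new heap is a tree whose internal nodes have two or three children;
- every redirected pointer is drawn as a path of length at most $w$ and descends exactly one level;
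- the leaves are the old leaves in their old order, with one new leaf where the search ends.

These requirements are expressible in MSO, and on balanced inputs they make the output balanced. The contract does not say how to rebalance. □

**Programs.** We work with a machine model in which all movement along the tree is explicit.

*Definition 3.3.* A **machine** has finitely many states and a finite work alphabet. It also has an output map from work symbols to $\Gamma$, which sends the blank work symbol to $\bot$. Initially, the head is at the root and all work symbols are blank.

A step depends deterministically on the state and on the letter and work symbol under the head. It rewrites the work symbol. Then it either halts, or changes state and stays, moves to the parent, or moves to a chosen child. On halting, the output map defines an edit. □

The *footprint* of a run is the prefix of visited nodes. A machine *implements* $\mathcal C$ on $\mathcal I$ if, for some $r$, it halts with an $r$-valid edit on every input. Its *time* $T(h)$ is the largest number of steps on an input of height at most $h$. It is *bounded* if, for some $n$, it takes at most $n$ steps at each node of each input.

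A machine can mark the root and record which child it last entered. We may therefore assume that it halts at the root, which changes its time by at most a constant factor.

Steps correspond to the frames of [8], and the steps taken at a node form its log. Boundedness thus means that some fixed log length never overflows. By the locality lemma of [8, Lemma 4.3], a program over finite data types whose executions fit in knitted-trees with fixed parameters can be simulated by a bounded machine, using logs as work symbols. All our results are stated and proved for machines.

**Arbitrary algorithms.** An *explorer* starts from the empty prefix and repeatedly *probes* a hole, learning its letter. Eventually it stops and outputs an edit of the current prefix, which is its *footprint*. Its choices are arbitrary functions of the history. Every machine is an explorer.

**Problem 1** (Height-Linear Synthesis). *Given $\mathcal C$ and the choice of $\mathcal I$, decide whether some machine implements $\mathcal C$ on $\mathcal I$ in time $O(h)$, and construct one if so.*

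**Theorem 3.4.** *For a contract $\mathcal C$ and either choice of $\mathcal I$, the following are equivalent.*

1. *Some bounded machine implements $\mathcal C$ on $\mathcal I$ in time $O(h)$.*
2. *Some machine implements $\mathcal C$ on $\mathcal I$ in time $o(h\log h)$.*
3. *There are $k,c,r$ such that, for every $H$, some explorer computes $r$-valid edits with $(k,c)$-narrow footprints on all inputs of height at most $H$.*

*It is decidable whether these conditions hold. If they do, a machine as in (1) can be computed. If they do not, every bounded machine that implements $\mathcal C$ on $\mathcal I$ has time $\Omega(h^2)$.*

The next two examples show what the theorem has to account for.

*Example 3.5.* The inputs are binary trees with black and white leaves, in which the leftmost leaf is white and the rightmost is black. The task is to mark two consecutive leaves of different colours. Two branches always certify a solution.

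However, on the perfect tree of height $h$, an adversary can maintain a white leaf and a black leaf with no probed leaf between them. Each probe at most halves their distance, so an explorer must probe at least $h-1$ leaves. For $h\ge c$, a $(k,c)$-narrow prefix contains at most $k2^c$ of these leaves. Hence (3) fails. Binary search gives a bounded machine with time $O(h^2)$. □

*Example 3.6.* The inputs have nullary, unary, and binary nodes. The task is to mark a branch and, at each binary node on it, both maximal chains of unary nodes below that node. An algorithm with counters walks both chains and continues below the longer one, taking time $O(h)$.

Now suppose that all these chains have $c+1$ nodes and that every branch has $k+1$ binary nodes. Then no valid edit fits in a $(k,c)$-narrow prefix. So no machine runs in time $O(h)$. In particular, narrowness in (3) cannot be replaced by a bound of $O(h)$ on the number of probes. □

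## 4 Properties of Fast Machines

This section proves that (2) implies (3) in Theorem 3.4. Fix a machine $M$ that halts on every input, and a deterministic automaton $\mathcal P$ for $\mathit{Pre}$.

### 4.1 Compositionality

The *crossing sequence* of a non-root node $x$ lists the states of $M$ after each move along the edge between $x$ and its parent. It is nonempty exactly when $x$ is visited. The *type* of $x$ consists of its crossing sequence and the state of $\mathcal P$ at $x$. We give the root a special type.

A *rule* $\theta\to a(\theta_1,\dots,\theta_d)$ records the type, the letter, and the children's types of some node of some input. A *derived tree* is a tree with types assigned to its nodes so that the root has the special type and every node obeys a rule.

**Lemma 4.1** (Compositionality). *Every derived tree belongs to $\mathit{Pre}$. The machine halts on it, and the assigned types are the actual ones.*

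*Proof.* The claims about $\mathcal P$ follow from determinism. For $M$, we use induction on the height of a non-root node $x$. We show that, if the head enters $x$ in the successive odd-numbered states of its assigned sequence, then it leaves in the even-numbered ones, and each child sees its own assigned sequence.

Compare $x$ with a node at which its rule was observed. The steps at a node are determined by its letter and by the states in which the head arrives. As long as the arrivals agree, each descent into a child uses the next state of that child's sequence. By induction, the head then returns in the same state as in the observed run. Hence all steps at the two nodes agree. The same argument applies to the root. □

### 4.2 Two Gaps in Running Time

**Lemma 4.2.** *If $T(h)=o(h\log h)$, then $M$ is bounded.*

*Proof.* Suppose that infinitely many crossing sequences occur. For such a sequence, choose an input $t$ of least height $h$ in which it occurs, say at node $x$. There are finitely many trees of each height, so the heights obtained in this way are unbounded.

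For $1\le\ell\le h$, let $\Theta_\ell$ be the set of types at depth $\ell$ in $t$. Suppose that $\Theta_\ell=\Theta_{\ell'}$ for some $\ell<\ell'$, where both depths exceed the depth of $x$ or neither does. Replace every subtree at depth $\ell$ by a subtree of the same type from depth $\ell'$. If neither depth exceeds that of $x$, use the subtree containing $x$ at least once.

The result is a derived tree of smaller height, and it is balanced if $t$ is. It still contains the chosen sequence, which contradicts minimality. Hence each set occurs at most twice among the $\Theta_\ell$.

Let $s_\ell$ count the moves between depths $\ell-1$ and $\ell$. If $s_\ell\le s$, then $\Theta_\ell$ is described by a list of nonempty sequences of total length at most $s$, their $\mathcal P$-states, and the set of $\mathcal P$-states of unvisited nodes. There are at most $2^{a(s+1)}$ such descriptions, for a constant $a$. So at least half of the depths have $s_\ell=\Omega(\log h)$, and the run on $t$ has $\Omega(h\log h)$ steps. This contradicts the hypothesis.

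Crossing sequences therefore have bounded length. A halting machine also takes boundedly many consecutive steps at one node, so $M$ is bounded. □

**Lemma 4.3.** *If $M$ is bounded and its footprints on $\mathcal I$ are not narrow, then $T(h)=\Omega(h^2)$.*

*Proof.* There are finitely many types. In the balanced case, let $S_j$ be the set of non-root types from which the rules derive a balanced tree of height $j$. Since $S_j$ determines $S_{j+1}$, there are $J\ge0$ and $p\ge1$ with $S_{j+p}=S_j$ for all $j\ge J$. In the other case, put $J=0$ and $p=1$.

Call two non-root nodes *alike* if they have the same type and the same depth modulo $p$. This relation has at most $e$ classes, where $e$ is $p$ times the number of non-root types. Put $c=J+e+1$. Choose an input whose footprint has an antichain $A$ of more than $\Delta^{e+1}$ nodes in its $c$-core.

The ancestors of $A$ form a tree with more than $\Delta^{e+1}$ leaves. Some path in this tree has at least $e+2$ branching nodes. Two of them, $y$ above $y'$, are alike. Because $y$ branches, it has a descendant $z\in A$ that is incomparable with $y'$.

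Below $z$ there is a visited path $z=z_0,z_1,\dots,z_c$. Two of the nodes $z_0,\dots,z_e$ are alike. These two nodes, as well as $y$ and $y'$, have height greater than $J$.

Repeat the context between the two alike nodes on this path $i$ times. Then repeat the enlarged context between $y$ and $y'$ also $i$ times. We obtain a derived tree of height $O(i)$ with at least $i^2$ visited nodes. If $\mathcal I=\mathit{Pre}$, this proves the claim.

In the balanced case, every branch of the new tree ends in a copy of an original subtree of height $J$. The roots of these copies have congruent depths modulo $p$. Let $D$ be the largest such depth. Replace each copy at depth $d$ by a balanced tree of height $J+D-d$ derived from the same type. This is possible because $S_{J+D-d}=S_J$. The result is an input of height $O(i)$, and it retains the $i^2$ visited nodes on the repeated paths. □

The two lemmas give the main result of this section.

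**Theorem 4.4.** *A machine with time $o(h\log h)$ on $\mathcal I$ is bounded, has narrow footprints, and has time $O(h)$.*

## 5 Reasoning about Prefixes through a Fixed Point

This section defines the finite domain in which the decision procedure works. Here and in §6, we take $\mathcal I=\mathit{Pre}$.

### 5.1 The Value of a Prefix

Let $\mathcal A$ be a complete deterministic automaton that accepts $(t,\omega)$ if and only if $t\notin\mathit{Pre}$ or $(t,\omega)\in\mathit{Post}$. Let $Z$ be its set of states and $Z_{\rm f}$ its accepting states. Let $Z_\bot$ be the set of states reached on trees with the blank edit.

Consider a prefix $P$, an edit $\omega$ of $P$, and a set $B_y\subseteq Z$ for each hole $y$. We write $\beta(P,\omega,(B_y))$ for the set of states that $\mathcal A$ can reach at the root when each hole $y$ independently receives a state from $B_y$.

*Definition 5.1.* A **value** is a family of subsets of $Z$ that contains $Z_\bot$ and is closed under supersets. The finite set $Q$ of values is ordered by inclusion. Its least element $q_\bot$ consists of the supersets of $Z_\bot$.

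A *filling* $\alpha$ of $P$ assigns values to some holes. The remaining holes receive $q_\bot$. We let $\mathit{val}_r(P,\alpha)$ consist of all $B\subseteq Z$ such that
$$\beta(P,\omega,(B_y))\subseteq B$$
for some edit $\omega$ of $P$ with at most $r$ costly labels and some sets $B_y\in\alpha(y)$. We write $\mathit{val}_r(P)$ when the filling is empty. □

Intuitively, $B\in\mathit{val}_r(P)$ means that an edit of $P$ guarantees a state in $B$, whatever the unexplored subtrees are. The blank edit shows that $\mathit{val}_r(P,\alpha)$ is a value.

**Lemma 5.2.** *Values have the following properties.*

- *(a) $\mathit{val}_r(P,\alpha)$ is monotone in $r$ and in $\alpha$.*
- *(b) Let $P'$ result from $P$ by placing a prefix $P_y$ in each hole $y$ of a set $Y$. Put $\alpha_s(y)=\mathit{val}_s(P_y)$ for $y\in Y$. Then*
$$\mathit{val}_r(P,\alpha_s)\subseteq\mathit{val}_{r+s|Y|}(P')
\qquad\text{and}\qquad
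\mathit{val}_r(P')\subseteq\mathit{val}_r(P,\alpha_r).$$
- *(c) If $P'$ extends $P$, then $\mathit{val}_r(P)\subseteq\mathit{val}_r(P')$.*
- *(d) $Z_{\rm f}\in\mathit{val}_r(P)$ if and only if some edit of $P$ with at most $r$ costly labels is valid for every input extending $P$.*

*Proof.* Item (a) is immediate. For the first inclusion in (b), combine the edit of $P$ with edits of the $P_y$ that guarantee the chosen sets $B_y$. For the second, restrict an edit of $P'$ to $P$ and to each $P_y$, and take as $B_y$ the set of states that this edit produces at $y$.

Item (c) follows from (a) and the first inclusion with $s=0$. For (d), take $B_y=Z_\bot$ at every hole. Then $\beta$ is exactly the set of states of $\mathcal A$ on the pairs $(t,\omega)$ with $t$ extending $P$. □

### 5.2 Accounting for One More Descent

Suppose that we can already explore any subtree until its value lies in a set $X$. The next definition describes what we gain by first descending along one branch and then using that ability a bounded number of times.

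*Definition 5.3.* Let $X\subseteq Q$, $q\in Q$, and $N\in\mathbb N$. An **$(X,q,N)$-witness** in a tree $t$ is a triple $(\pi,U,Y)$ where:

- $\pi$ is a branch of $t$;
- $U$ is a prefix of $t$ with $\pi\subseteq U\subseteq\pi^N$;
- $Y$ is a set of at most $N$ holes of $U$;
- $\mathit{val}_N(U,\alpha)\not\subseteq q$ for every filling $\alpha:Y\to X$.

The value $q$ is **refutable over $X$** if, for some $N$, every $\Sigma$-tree contains an $(X,q,N)$-witness. We put
$$\Phi(X)=\{q\in X\mid q\text{ is not refutable over }X\}.\qquad□$$

**Lemma 5.4.** *The operator $\Phi$ is computable, and so is a suitable $N$ for each refutable value. If $X$ is upward closed, so is $\Phi(X)$.*

*Proof.* We express the existence of a witness in cost MSO, quantifying $\pi$, $U$, and $Y$ existentially. The condition $U\subseteq\pi^N$ says that, for each $x\in U$, some set of size at most $N$ contains all ancestors of $x$ outside $\pi$. The condition $|Y|\le N$ is an atom.

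The last condition has the form
$$\forall\alpha:Y\to X\ \ \bigvee_{B\notin q}\ \exists\omega\ \exists(B_y)\ \Big(|\omega^{-1}(\Gamma_{\rm c})|\le N\ \wedge\ \bigwedge_y B_y\in\alpha(y)\ \wedge\ \beta(U,\omega,(B_y))\subseteq B\Big).$$
Here $\alpha$, $\omega$, and $(B_y)$ are labellings by finite sets, so they are tuples of set variables. The inclusion is expressed by quantifying over runs of $\mathcal A$. All occurrences of $N$ are positive, and Theorem 2.2 applies.

Finally, if $q\subseteq q'$, then a witness for $q'$ is a witness for $q$. This gives upward closure. □

Put $X_0=Q$ and $X_{i+1}=\Phi(X_i)$. This decreasing sequence reaches a fixed point $X_*$ after at most $|Q|$ iterations.

## 6 Synthesis on Arbitrary Trees

This section shows that a bounded machine with narrow footprints can always reach a value in $X_*$, and that no narrow explorer can guarantee more.

### 6.1 From the Iteration to a Machine

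We use a standard consequence of the translation from MSO to automata.

**Lemma 6.1** (Selection). *For an MSO formula with free set variables, one can construct a machine that, given a marked and finitely labelled prefix, writes on it a satisfying valuation whenever one exists. The machine stays within the prefix and takes boundedly many steps at each node.*

*Proof.* We let each marked node record which of its children are marked. Take a nondeterministic automaton that guesses and checks the valuation. A first traversal stores the set of reachable states at each node. A second traversal chooses an accepting run from the root downwards. □

The formula may also refer to holes, since a hole is named by its parent and a child index.

We say that a machine **forces** $X$ if it halts on all $\Sigma$-trees, is bounded and has narrow footprints on them, and there is an $r$ such that $\mathit{val}_r(F)\in X$ for each of its footprints $F$.

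**Lemma 6.2.** *Let $X$ be upward closed. From a machine forcing $X$ and its constant $r$, one can compute a machine forcing $\Phi(X)$ and its constant.*

*Proof.* Fix a value $q\in X$ that is refutable over $X$, with bound $N$. Call a branch *good* if it is the first component of an $(X,q,N)$-witness. Every tree has a good branch. We first show that a machine can find one in a single descent.

*Finding the branch.* The *window* at a node consists of its descendants at most $N$ levels below it. Describe a branch $\pi$ by the word of windows and child indices along it. This word determines $\pi^N$, and hence whether $\pi$ is good.

Each node or hole of $\pi^N$ is named by a position of the word and an address of bounded length. For fixed $N$, goodness is therefore an MSO property of the word. Let $\mathcal D$ be a deterministic word automaton for it.

Consider the following game, whose positions consist of a window and a state of $\mathcal D$. An opponent chooses the first window. In each round, we choose a child of its root. The opponent then completes the window at that child by supplying its last level. The play ends when the root of the window is a leaf, and the opponent wins if $\mathcal D$ rejects. We win all other plays, including infinite ones.

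This is a reachability game on a finite graph. Either we have a computable positional winning strategy, or the opponent can win within a bounded number of rounds. Suppose the latter. A node at depth $N+j$, with $j\ge1$, is revealed precisely when we move to its ancestor at depth $j$. So each node is revealed after a unique sequence of our choices, and the opponent's answers fit together into one finite tree. That tree has no good branch, which is a contradiction.

A machine can follow our strategy by keeping the position in its state and reading each window from the tree. Each node lies in at most $N+1$ windows, so the machine is bounded. It ends at the leaf of a good branch $\pi$, having explored $\pi^N$.

*Using the witness.* By Lemma 6.1, the machine selects $U$ and $Y$ such that $(\pi,U,Y)$ is a witness. At each $y\in Y$, it runs the machine forcing $X$ on a fresh track of the work alphabet. Let $P_y$ be the footprint of that run, and put $\alpha(y)=\mathit{val}_r(P_y)\in X$. By Lemma 5.2, the total footprint $F_q$ satisfies
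$$\mathit{val}_{N+Nr}(F_q)\supseteq\mathit{val}_N(U,\alpha).$$
The right-hand side is not contained in $q$, so neither is the left-hand side. The machine is bounded. Its footprints are narrow because $|Y|\le N$.

*Combining the machines.* Run the machine forcing $X$, followed by the machine just constructed for each refutable $q\in X$, all on separate tracks. The result is bounded and has narrow footprints.

Let $F$ be its footprint, let $r'$ be the largest constant involved, and put $v=\mathit{val}_{r'}(F)$. Monotonicity and upward closure give $v\in X$. Monotonicity also gives $v\not\subseteq q$ for every refutable $q\in X$. Hence $v$ is not refutable, and $v\in\Phi(X)$. □

The machine that halts immediately forces $Q$. By induction, we can compute a machine forcing $X_*$.

### 6.2 From the Fixed Point to an Adversary

An *adversary* answers each probe with a letter, as a function of the history. It may be asked probes in any order, so it must cope with interleaved descents.

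**Lemma 6.3.** *Let $\Phi(X)=X$. For all $q\in X$, $k\ge0$, $c\ge1$, and $r\ge0$, there are an adversary and a number $H_0$ with the following property. Every $(k,c)$-narrow prefix $P$ that arises against this adversary has depth at most $H_0$ and satisfies $\mathit{val}_r(P)\subseteq q$.*

*Proof.* Fix $c$ and $r$. We use induction on $k$, for all $q\in X$ simultaneously. We need only define the adversary while the prefix remains $(k,c)$-narrow. Put
$$K=k\Delta^c,\qquad N=\max\{c+1,\ r,\ K|Q|^K\}.$$
Since $q$ is not refutable over $X$, some tree $t$ has no $(X,q,N)$-witness.

*An auxiliary game.* Fix a branch $\pi$ of $t$, and let $U=\pi^{c+1}$. A questioner names at most $K$ distinct holes of $U$, one at a time. The adversary assigns a value in $X$ to each named hole. We claim that the adversary can maintain
$$\mathit{val}_r(U,\alpha)\subseteq q\tag{$*$}$$
throughout, where $\alpha$ is the filling built so far.

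Otherwise, the questioner has a winning strategy in this finite game. It is a decision tree of depth at most $K$ and degree at most $|Q|$. Let $Y$ be the set of all holes named in this decision tree, so that $|Y|\le N$.

Given any $\alpha:Y\to X$, follow the strategy with the answers prescribed by $\alpha$. Some restriction of $\alpha$ violates $(*)$. By monotonicity, $\mathit{val}_N(U,\alpha)\not\subseteq q$. Thus $(\pi,U,Y)$ is a witness, a contradiction. This proves the claim. In particular, $\mathit{val}_r(\pi^{c+1})\subseteq q$ for every branch $\pi$ of $t$.

*First phase.* The adversary answers according to $t$ while the $c$-core of the probed prefix is contained in one branch $\pi$. Such a prefix is contained in $\pi^c$, so its value is contained in $q$. For $k\le1$, this covers every narrow prefix and completes the proof.

*Second phase.* Let $k\ge2$. Consider the first probe after which the core contains two incomparable nodes $x_1,x_2$. The adversary answers this probe according to $t$ as well. It then fixes a branch $\pi$ containing the previous core, and puts $U=\pi^{c+1}$. The previous prefix was contained in $\pi^c$. Hence the current prefix, including $x_1$ and $x_2$, is contained in $U$.

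From now on, probes inside $U$ are answered according to $t$. When a hole $y$ of $U$ is first probed, the adversary obtains a value $\alpha(y)\in X$ from the auxiliary game. It answers all probes at or below $y$ with the adversary given by induction for $\alpha(y)$ and $k-1$.

Let $P$ be a $(k,c)$-narrow prefix reached in this phase, and let $P_y$ be its part at or below $y$. Two checks justify the construction.

*At most $K$ holes of $U$ are probed.* Each hole lies $c+2$ levels below its lowest ancestor on $\pi$. If it is probed, its ancestor $c$ levels higher belongs to the core of $P$ and lies exactly two levels off $\pi$. Nodes exactly two levels off $\pi$ form an antichain, so at most $k$ of them belong to the core. Each accounts for at most $\Delta^c$ holes.

*Each $P_y$ is $(k-1,c)$-narrow.* Since $x_1,x_2\in U$, neither is a descendant of $y$. Since they are incomparable, at most one is an ancestor of $y$. So one of them is incomparable with every node of $P_y$. It can be added to any antichain in the core of $P_y$ to give an antichain in the core of $P$.

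By induction, $\mathit{val}_r(P_y)\subseteq\alpha(y)$ for every probed hole $y$. Let $P'$ be $U$ with these prefixes placed in its holes. Then $P'$ extends $P$, and Lemma 5.2 and $(*)$ give
$$\mathit{val}_r(P)\subseteq\mathit{val}_r(P')\subseteq\mathit{val}_r(U,\alpha)\subseteq q.$$
The depth of $P$ is at most the height of $t$ plus the largest of the finitely many bounds for $k-1$. □

*Main result of the section.* The fixed point determines the answer to Problem 1 on arbitrary trees.

**Theorem 6.4.** *Let $\mathcal I=\mathit{Pre}$. If every $q\in X_*$ contains $Z_{\rm f}$, one can compute a bounded machine implementing $\mathcal C$ in time $O(h)$. Otherwise, condition (3) of Theorem 3.4 fails.*

*Proof.* In the first case, run the machine forcing $X_*$, with constant $r$. Its footprint $F$ satisfies $Z_{\rm f}\in\mathit{val}_r(F)$. Use Lemma 6.1 to select an edit of $F$ witnessing this membership. The edit is $r$-valid for the input. The machine is bounded and its footprints are narrow, so its time is $O(h)$.

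In the second case, choose $q\in X_*$ with $Z_{\rm f}\notin q$. Fix any $k,c,r$, and take the adversary and the bound $H_0$ of Lemma 6.3.

Consider the pairs $(P,\omega)$ where $P$ has depth at most $H_0$, $Z_{\rm f}\notin\mathit{val}_r(P)$, and $\omega$ is an edit of $P$ with at most $r$ costly labels. There are finitely many such pairs. For each, Lemma 5.2(d) gives an input $t_{P,\omega}$ extending $P$ for which $\omega$ is invalid. Let $H$ bound the heights of these inputs.

Suppose that an explorer satisfies (3) for $k,c,r,H$, and run it against the adversary. Assume that the current prefix $P$ is $(k,c)$-narrow, as it is initially. Then $P$ has depth at most $H_0$ and $Z_{\rm f}\notin\mathit{val}_r(P)$. On every $t_{P,\omega}$, the explorer acts as it has in the play so far.

If it now stops with an edit $\omega$, then $\omega$ has at most $r$ costly labels, because the explorer is correct on $t_{P,\bot}$. But then it fails on $t_{P,\omega}$. So it must probe again. The enlarged set of nodes is part of its footprint on $t_{P,\bot}$, and is therefore still $(k,c)$-narrow.

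Thus the explorer probes forever at depth at most $H_0$, which is impossible. □

## 7 Synthesis on Balanced Trees

Balancedness is not MSO-definable, and the adversary of §6 may end different branches at different depths. This section removes the difficulty by showing that only depths modulo a computable period matter.

**Lemma 7.1.** *From a contract $\mathcal C$, one can compute a number $J$ and a contract $\mathcal C'$, with precondition $\mathit{Pre}'$, such that:*

- *(a) if $\mathcal C$ satisfies condition (3) on its balanced inputs, then $\mathcal C'$ satisfies condition (3) on $\mathit{Pre}'$;*
- *(b) if every balanced input of $\mathcal C$ of height less than $J$ has a valid edit, then a bounded $O(h)$ implementation of $\mathcal C'$ on $\mathit{Pre}'$ can be effectively turned into one of $\mathcal C$ on its balanced inputs.*

*Proof.* Take deterministic automata for $\mathit{Pre}$ and $\mathit{Post}$. The *signature* of a tree consists of:

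- its state in the automaton for $\mathit{Pre}$;
- its $\mathit{Post}$-state under the blank edit;
- the set of its $\mathit{Post}$-states under edits without costly labels;
- the set of its $\mathit{Post}$-states under all edits.

There are finitely many signatures, and they can be computed bottom-up. Let $S_j$ now denote the set of signatures of balanced trees of height $j$. Since $S_j$ determines $S_{j+1}$, we can compute $J$ and $p\ge1$ with $S_{j+p}=S_j$ for all $j\ge J$.

*The new contract.* Its non-nullary letters are the pairs $(a,i)$, where $a\in\Sigma$ is non-nullary and $i$ is a residue modulo $p$. Its nullary letters are the balanced $\Sigma$-trees of height $J$, and these have residue $0$. The *unfolding* of a tree erases the residues and expands each leaf into the tree it names.

The precondition $\mathit{Pre}'$ requires that residues decrease by one along every edge and that the unfolding belongs to $\mathit{Pre}$. Internal nodes take edit labels from $\Gamma$. A leaf $s$ takes an entire edit of $s$ as its label, with the blank edit identified with $\bot$. Such a label is costly if it contains a costly label. The postcondition requires that the labels have this form and that the unfolded labelled tree belongs to $\mathit{Post}$. Both conditions are recognized by finite automata.

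*Proof of (a).* Let $k,c,r$ be the constants for $\mathcal C$. Fix $H$, and let $E$ be an explorer for $\mathcal C$ on balanced inputs of height at most $J+H+p$.

Consider $t'\in\mathit{Pre}'$ of height at most $H$. Let $D$ be the least number at least $H$ that is congruent to the residue of the root. Every leaf of $t'$ has a depth $d$ congruent to $D$. Replace each leaf $s$ at depth $d$ by a balanced tree $\hat s$ of height $J+D-d$ with the same signature, chosen as a function of $s$ and $D-d$. After erasing residues, we obtain a balanced tree $\hat t\in\mathit{Pre}$ of height $J+D$.

An explorer on $t'$ can simulate $E$ on $\hat t$. The first probe reveals $D$, and probing a leaf $s$ reveals all of $\hat s$. Its footprint is a subset of that of $E$, and hence is $(k,c)$-narrow.

When $E$ stops, the new explorer copies its labels on internal nodes. At each probed leaf $s$, it chooses an edit with the same $\mathit{Post}$-state as the edit of $E$ on $\hat s$. It chooses one without costly labels if $E$ used none there. Equality of signatures makes this possible. It also ensures that unprobed leaves, which stay blank, have the right state. The result is $r$-valid.

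*Proof of (b).* The new machine first walks the leftmost branch to determine whether $h<J$ and to compute $h-J$ modulo $p$. It handles the finitely many inputs with $h<J$ by table lookup.

Otherwise, it simulates the machine for $\mathcal C'$, keeping the current residue in its state. By looking $J$ levels down, it recognizes nodes of height $J$ and reads their subtrees as single letters. At the end, it expands the edit labels of those letters.

Each simulated step takes constant time and touches only nodes within a bounded distance. The new machine is therefore bounded and has time $O(h)$. The number of costly labels grows by at most a constant factor. □

## 8 The Synthesis Procedure

We now collect the preceding results into a procedure for Problem 1.

1. If the inputs are balanced, compute $J$ and $\mathcal C'$ as in Lemma 7.1. Reject if an input of height less than $J$ has no valid edit. Otherwise, continue with $\mathcal C'$ on all its inputs.
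2. Starting from $Q$, iterate $\Phi$ until the fixed point $X_*$ is reached.
3. Reject if some value in $X_*$ does not contain $Z_{\rm f}$.
4. Otherwise, return the machine of Theorem 6.4, translated by Lemma 7.1(b) in the balanced case.

*Proof of Theorem 3.4.* The procedure terminates by Lemma 5.4. If it returns a machine, condition (1) holds by Theorem 6.4 and Lemma 7.1(b). If it rejects in step 1, condition (3) clearly fails. If it rejects in step 3, condition (3) fails by Theorem 6.4 and Lemma 7.1(a).

Hence (3) implies (1). Trivially (1) implies (2), and (2) implies (3) by Theorem 4.4. The conditions are therefore equivalent, and the procedure decides them.

If they fail, a bounded implementation cannot have narrow footprints, since it would then witness (3). Its time is $\Omega(h^2)$ by Lemma 4.3. □

## 9 Related Work

Our starting point is the knitted-tree encoding of Faella and Parlato [8, 9]. Lemma 4.1 is the analogue for machines of their compositionality lemma. They verify a given program over a general data theory, and they suggest syntax-guided synthesis from symbolic automata. We treat finite observations of the data and impose no grammar. In return, we obtain a decision procedure that needs neither a program sketch nor a bound on the logs.

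The crossing-sequence argument comes from the work of Hennie, Trakhtenbrot, and Hartmanis on one-tape Turing machines [11, 12, 24]. Lemma 4.2 adapts it to whole levels of a tree, so that it preserves balance. Dartois, Nguyễn, and Peyrat [6] study the expressive power of bounded-visit machines on trees.

Synthesis through games goes back to Büchi and Landweber [2]. Holtmann, Kaiser, and Thomas [14] show that constant lookahead suffices in regular games on infinite words whenever finite lookahead does. The closest work on trees that we know is that of Löding and Winter [18]. They synthesize top-down transducers with bounded or arbitrary delay from deterministic top-down specifications. The window game in Lemma 6.2 belongs to this tradition. Our problem allows arbitrary MSO specifications and repeated passes, and it constrains how much of the input is read. The decidability of each iteration rests on Colcombet and Löding [5].

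Other decidable synthesis problems concern coherent uninterpreted programs [17] and transducers with a given number of registers [7]. These support infinite data but do not ask for an asymptotic running time. Deductive tools synthesize heap-manipulating code [19, 20], and type-based tools accept concrete or asymptotic resource bounds [15, 16]. We know of no earlier procedure that decides whether an MSO specification on trees has a finite-state implementation running in time linear in the height.

Related complexity questions arise in other models. Amarilli, Labbe, and Paperman [1] study the query complexity of regular word languages under a regular promise. Chang and Pettie [3] prove a decidable complexity gap for locally checkable problems on trees in distributed computing.

## 10 Conclusions and Future Work

For finite-state tree-walking programs with scratch symbols, it is decidable whether an MSO contract can be met in time linear in the height. This holds on arbitrary and on balanced trees, with or without a constant bound on costly edits. Bounded logs lose nothing at this running time: every such program has them. Moreover, any deterministic algorithm that meets the contract while staying near boundedly many branches can be replaced by one of these programs.

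*Future work.* We have not analyzed the complexity of the procedure or implemented it. Deciding time $O(h^d)$ for $d\ge2$ appears to need a different adversary, because the lookahead may then consist of entire descents. It is also open whether time $O(h)$ is decidable for programs with counters, which Example 3.6 shows to be more powerful.
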